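# Refinement Membership via a Single Tautology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axiom weakening repairs an ontology by generalising or specialising the concepts in its axioms. Troquard et al. (2018) use two refinement operators for this purpose, both defined on concepts in negation normal form. They show that, with the TBox as part of the input, membership for either operator is ExpTime-complete in $\mathcal{ALC}$ and PTime-complete in $\mathcal{EL}$. We give a shorter proof of this theorem that relies, as theirs does, on the known complexity of subsumption. All four lower bounds follow from one reduction, which adds a tautology to the TBox and needs neither fresh names nor model constructions. All four upper bounds follow from one classification of the subconcepts of the input.

## Introduction

A faulty axiom often carries useful knowledge, which is lost if the axiom is deleted. Axiom weakening keeps part of it by making the left-hand side of the axiom more specific or its right-hand side more general. In the framework of Troquard et al. (2018), the admissible changes are given by a generalisation operator $\gamma_{\mathcal T}$ and a specialisation operator $\rho_{\mathcal T}$, computed from a reference TBox $\mathcal T$. Their main theorem says that, in $\mathcal{ALC}$ and in $\mathcal{EL}$, recognising such a refinement has the same complexity as subsumption.

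Most of their proof concerns the lower bound. The obstacle is that the operators are built from *covers*. To belong to the upward cover of $C$, it is not enough to subsume $C$: no subconcept of the TBox may lie strictly in between. The original argument excludes such intermediate concepts by introducing a fresh name and modifying models. A second reduction then leads from covers to $\gamma_{\mathcal T}$.

In this paper we avoid the obstacle. The subsumption of $A$ by $B$ is the same as the *equivalence* of $A$ and $A\sqcap B$, and nothing lies strictly between equivalent concepts. Applying the operators to this pair gives hardness for generalisation and specialisation at once.

We first recall the operators and then prove the theorem, starting with the lower bounds. A comparison with the original proof and other related work follows.

## Preliminaries

We use the standard syntax and semantics of description logics (Baader et al. 2017). The $\mathcal{ALC}$ concepts are given by

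$$C ::= \top \mid \bot \mid A \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \forall R.C \mid \exists R.C,$$

with $A$ a concept name and $R$ a role name. The $\mathcal{EL}$ concepts are those without $\neg$, $\sqcup$ and $\forall$. We admit $\bot$ in $\mathcal{EL}$ because the covers below always consider it. Our lower bounds for $\mathcal{EL}$ do not need it in the input.

A *TBox* $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$. We write $C\sqsubseteq_{\mathcal T}D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all models $\mathcal I$ of $\mathcal T$. If this holds, we write $C\equiv_{\mathcal T}D$ when the converse subsumption also holds, and $C\sqsubset_{\mathcal T}D$ when it fails.

The size $|C|$ is the number of nodes in the syntax tree of $C$, and $|\mathcal T|$ is the sum of the sizes of both sides of all inclusions in $\mathcal T$. The set $\mathsf{sub}(C)$ consists of the subconcepts of $C$, including $C$. The set $\mathsf{sub}(\mathcal T)$ consists of $\top$, $\bot$ and all subconcepts occurring in $\mathcal T$.

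The *negation normal form* $\mathsf{nnf}(C)$ is obtained, in polynomial time, by pushing negations down to the concept names. This leaves at most one negation per leaf and does not change the number of other nodes, so $|\mathsf{nnf}(\neg C)|\le 2|C|$.

The next two definitions are those of Troquard et al. (2018).

**Definition 1.** The *upward* and *downward covers* of a concept $C$ are

$$
\begin{aligned}
\mathsf{UpCov}_{\mathcal T}(C)&=\{D\in\mathsf{sub}(\mathcal T)\mid C\sqsubseteq_{\mathcal T}D\text{ and no }E\in\mathsf{sub}(\mathcal T)\text{ has }C\sqsubset_{\mathcal T}E\sqsubset_{\mathcal T}D\},\\
\mathsf{DownCov}_{\mathcal T}(C)&=\{D\in\mathsf{sub}(\mathcal T)\mid D\sqsubseteq_{\mathcal T}C\text{ and no }E\in\mathsf{sub}(\mathcal T)\text{ has }D\sqsubset_{\mathcal T}E\sqsubset_{\mathcal T}C\}.
\end{aligned}
$$

**Definition 2.** Let $\uparrow$ and $\downarrow$ map concepts to sets of concepts. For $\circ\in\{\sqcap,\sqcup\}$ and $Q\in\{\forall,\exists\}$, put

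$$
\begin{aligned}
\zeta(C)&={\uparrow}(C)\qquad\text{if $C$ is a concept name, $\top$ or $\bot$},\\
\zeta(\neg A)&={\uparrow}(\neg A)\cup\{\mathsf{nnf}(\neg F)\mid F\in{\downarrow}(A)\},\\
\zeta(C\circ D)&={\uparrow}(C\circ D)\cup\{C'\circ D\mid C'\in\zeta(C)\}\cup\{C\circ D'\mid D'\in\zeta(D)\},\\
\zeta(QR.C)&={\uparrow}(QR.C)\cup\{QR.C'\mid C'\in\zeta(C)\}.
\end{aligned}
$$

The *generalisation operator* $\gamma_{\mathcal T}$ is $\zeta$ with ${\uparrow}=\mathsf{UpCov}_{\mathcal T}$ and ${\downarrow}=\mathsf{DownCov}_{\mathcal T}$. Exchanging the two covers gives the *specialisation operator* $\rho_{\mathcal T}$.

These clauses define the operators exactly on the concepts in negation normal form, which include all $\mathcal{EL}$ concepts. No normal form is required of $\mathcal T$.

**Example 3.** Let $\mathcal T=\{A\sqsubseteq M,\ M\sqsubseteq B\}$. Then $\gamma_{\mathcal T}(A)=\{A,M\}$. Although $B$ subsumes $A$, it is excluded because $M$ lies in between, so asking whether $B\in\gamma_{\mathcal T}(A)$ does not test subsumption. Now add the tautology $A\sqcap B\sqsubseteq A$. The generalisations of $A$ become $A$, $M$ and $A\sqcap B$, and the last of these reveals the subsumption.

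## Complexity

We consider the following two decision problems.

**Definition 4.** An instance consists of a TBox $\mathcal T$, a concept $C$ in negation normal form, and an arbitrary concept $D$. The problem *$\gamma_{\mathcal T}$-membership* is to decide whether $D\in\gamma_{\mathcal T}(C)$, and *$\rho_{\mathcal T}$-membership* is to decide whether $D\in\rho_{\mathcal T}(C)$.

The only external result we use is the complexity of subsumption, which is also the starting point of the original proof.

**Fact 5.** *Given $\mathcal T$, $C$ and $D$, deciding $C\sqsubseteq_{\mathcal T}D$ is ExpTime-complete for $\mathcal{ALC}$ and PTime-complete for $\mathcal{EL}$, with or without $\bot$. Hardness holds already when $C$ and $D$ are concept names.*

For $\mathcal{ALC}$, see Schild (1991) and Baader et al. (2017, Chapter 5). For $\mathcal{EL}$, the upper bound is in Baader, Brandt, and Lutz (2005). The lower bound, under logarithmic-space reductions, is that of propositional Horn entailment (Jones and Laaser 1976).

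The result to be proved combines Theorem 10 and Corollary 11 of Troquard et al. (2018). Throughout, we cite that paper by the numbering of its arXiv version.

**Theorem 6.** *Both $\gamma_{\mathcal T}$-membership and $\rho_{\mathcal T}$-membership are ExpTime-complete for $\mathcal{ALC}$ and PTime-complete for $\mathcal{EL}$.*

The proof consists of two lemmas. The first reduces subsumption to each membership problem.

**Lemma 7.** *Let $\mathcal T$ be a TBox, let $A,B$ be concept names, and let $\mathcal T'=\mathcal T\cup\{A\sqcap B\sqsubseteq A\}$. The following are equivalent:*

1. $A\sqsubseteq_{\mathcal T}B$;
2. $A\sqcap B\in\gamma_{\mathcal T'}(A)$;
3. $A\in\rho_{\mathcal T'}(A\sqcap B)$.

*Proof.* The two TBoxes have the same models, so (1) says that $A\equiv_{\mathcal T'}A\sqcap B$. By Definition 2, (2) says that $A\sqcap B\in\mathsf{UpCov}_{\mathcal T'}(A)$. Since $A$ is not a conjunction, (3) says that $A\in\mathsf{DownCov}_{\mathcal T'}(A\sqcap B)$.

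Each of these cover memberships requires $A\sqsubseteq_{\mathcal T'}A\sqcap B$, and so implies (1). Conversely, under (1), $A$ and $A\sqcap B$ are equivalent members of $\mathsf{sub}(\mathcal T')$. Any concept between them is equivalent to both, so none lies strictly between them. Hence both cover memberships hold. ∎

The second lemma shows that no further reasoning is needed once the subconcepts of the input have been classified.

**Lemma 8.** *Let $\mathcal T$ be a TBox, $C$ a concept in negation normal form, and $S=\mathsf{sub}(\mathcal T)\cup\mathsf{sub}(C)$. Given the restriction of $\sqsubseteq_{\mathcal T}$ to $S$, the sets $\gamma_{\mathcal T}(C)$ and $\rho_{\mathcal T}(C)$ can be listed in polynomial time.*

*Proof.* Put $n=|\mathcal T|+|C|+2$. Then $S$ has at most $n$ members, each of size at most $n$. By Definition 1, both covers of any member of $S$ can be read off the given relation with $O(n^2)$ look-ups.

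Evaluate Definition 2 bottom-up on the syntax tree of $C$. Each clause turns every refinement of an argument into one refinement of the whole concept, by putting it in place of that argument. It also adds at most $2n$ concepts taken from the covers, possibly negated and normalised, each of size at most $2n$. By induction, the list for a subconcept $E$ has at most $2n|E|$ entries, each of size at most $2n+|E|$. At most $|C|$ lists are built, so the evaluation takes polynomial time. ∎

*Proof of Theorem 6.* The instances in Lemma 7 can be computed from $(\mathcal T,A,B)$ in logarithmic space, and they are $\mathcal{EL}$ instances whenever $\mathcal T$ is an $\mathcal{EL}$ TBox. Both problems therefore inherit the lower bounds of Fact 5.

For the upper bounds, compute $\sqsubseteq_{\mathcal T}$ on $S$ with at most $n^2$ subsumption tests, each between concepts of size at most $n$. By Fact 5, this takes exponential time in $\mathcal{ALC}$ and polynomial time in $\mathcal{EL}$. Then list the refinements of $C$ by Lemma 8 and check whether $D$ is among them. ∎

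One may extend the operators to all $\mathcal{ALC}$ concepts by first normalising the argument. Theorem 6 then still holds, since $\mathsf{nnf}$ is computable in polynomial time and leaves $A$ and $A\sqcap B$ unchanged.

## Related Work

Refinement operators for description logics were developed for concept learning (Lehmann and Hitzler 2010). The cover-based operators go back to Confalonieri et al. (2018). The closest work to ours is that of Troquard et al. (2018), to whom Theorem 6 is due. Their lower bound for $\gamma_{\mathcal T}$ has four steps:

1. A model construction shows that a fresh name $X$ can be made empty without affecting the subconcepts of $\mathcal T$ (their Lemma 12).
2. With a second model construction, subsumption is reduced to the question whether $X\sqcap B$ is in the upward cover of $X\sqcap A$ (their Theorem 13).
3. The upward covers of a concept $C$ are compared before and after adding a definition $Y\equiv C$, for another fresh name $Y$ (their Lemma 16).
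4. Cover membership is reduced to $\gamma_{\mathcal T}$-membership (their Theorem 17).

The case of $\rho_{\mathcal T}$ is left to an analogous argument. Our Lemma 7 replaces all four steps and treats $\rho_{\mathcal T}$ as well.

Dropping the third step also removes a small inaccuracy. That lemma asserts that adding $Y\equiv C$ does not change which members of $\mathsf{sub}(\mathcal T)$ lie in the upward cover of $C$. However, the definition also adds the subconcepts of $C$ to the TBox. For $\mathcal T=\emptyset$ and $C=A\sqcap B$, the concept $\top$ is in the cover before the addition but not after it, because $A$ then lies strictly in between. Their main theorem is unaffected, since the proper subconcepts of $X\sqcap A$ already occur in the TBox produced by the second step.

Several of our ingredients come from the same paper. It uses a tautology to place a concept in $\mathsf{sub}(\mathcal T)$, and its reflexivity and semantic stability properties already reflect that covers admit equivalent concepts. Our contribution is to combine these with the standard lattice identity $a\le b\iff a=a\wedge b$. For the upper bound we claim no new idea. Lemma 8 condenses their Theorems 14, 15 and 18 into one argument, and makes explicit the size of the refinements and the downward covers needed for negated names.

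Later work extends axiom weakening to $\mathcal{SROIQ}$ (Confalonieri et al. 2020; Bernard, Kutz, and Troquard 2023). Confalonieri et al. (2022) prove almost-certain termination of $\mathcal{ALC}$ weakening and also treat the complexity of refinement membership. We have not examined the proofs in these three papers, so the comparison above is with the original proof, the simplest earlier one known to us.

## Conclusions

We have derived the complexity of refinement membership in $\mathcal{ALC}$ and $\mathcal{EL}$, for both operators, from that of subsumption by two short lemmas. The proof also shows that the minimality condition in the covers plays no part in the lower bounds. Recognising a refinement that is equivalent to the given concept is already as hard as subsumption.
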